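\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1.}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{When Is Covariance Inflation Optimal?\\ Tree-Like Pairwise Correlations and the Fusion of Any Number of Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cross-covariances between estimators are unknown, the usual remedy is to inflate their covariances and to fuse as if the unknown terms were zero. Covariance Intersection and its split variants have this form. Cros \emph{et al.} proved that Extended Split Covariance Intersection (ESCI), which allows an additional error component with known correlations, is optimal for two estimators. For three it is not. This paper determines exactly when inflation is optimal. The marginal covariances are known, the unknown cross-covariances range over an arbitrary compact convex set, and the state has dimension at least two. It is proved that block-diagonal inflation matches the best conservative linear fusion, for every known component and every weighted trace, if and only if the worst-case variances are those of errors shared in pairs, with correlation bounds satisfying the four-point condition of tree metrics. In that case the ESCI equations, used with a different convex set of weights, are optimal for every increasing cost, even among nonlinear fusions. This solves the optimal conservative fusion problem for any number of estimators when, for example, all that is known is that each noise source affects at most two of them, or that their normalized joint covariance is within spectral distance $\rho\le1$ of the identity. For two estimators, ESCI already covers every case in which inflation is optimal in this sense.
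\end{abstract}

\section{Introduction}

The nodes of a sensor network usually know how accurate their own estimates are. They rarely know how their errors are correlated with those of the other nodes, since this depends on the whole history of the exchanges. A fusion must then be \emph{conservative}: the covariance bound that it reports has to hold for every joint covariance compatible with the available knowledge. Finding the smallest such bound is a robust optimization problem \cite{forsling}, which is in general too expensive to solve online.

The most widely used rules avoid this problem by \emph{covariance inflation}. They enlarge the diagonal blocks of the joint covariance until the unknown blocks can be discarded, and then apply the best linear unbiased fusion. Covariance Intersection (CI) \cite{ci} does so when nothing is known about the correlations. Split CI (SCI) \cite{sci} leaves the uncorrelated components of the errors uninflated. Similar rules exploit a bound on the correlation coefficient \cite{hanebeck,reece,wu}. Extended SCI (ESCI), due to Cros, Amblard, Prieur and Da Rocha \cite{cros}, leaves uninflated any component whose joint covariance is known, such as a common process noise.

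The optimality theorems for these rules concern two estimators. CI is optimal for the trace \cite{chen}, for every increasing cost \cite{reinhardt}, and for partial state estimates \cite{trumpf}. The rule for a bounded correlation coefficient is optimal for the trace \cite{wu}. SCI and ESCI are optimal for every increasing cost \cite{cros23,cros}. The proofs in \cite{reinhardt,cros} rely on a minimal volume that all conservative bounds contain, and on Kahan's description of the ellipsoids circumscribing the intersection of two ellipsoids \cite{kahan}. With three estimators, CI is suboptimal \cite{reinhardt,ajgl}. Better fusions for more than two estimators are the main problem left open in \cite{cros}, and the role of structured sets of admissible covariances is raised in \cite{trumpf}. These results leave a basic question unanswered. For which knowledge of the correlations does inflation lose nothing?

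This paper answers that question in the setting of \cite{cros}, where the marginal covariances are known and an arbitrary known component may be present. The answer has two parts. First, a class of correlation models, called \emph{tree models}, is introduced. Their worst cases are those of errors shared in pairs, with correlation bounds $\rho_{ij}$ such that
\[
\rho_{ij}\rho_{lm}\le\max(\rho_{il}\rho_{jm},\,\rho_{im}\rho_{jl})
\]
for all distinct indices. For these models and for any number of estimators, the ESCI equations give the optimal conservative fusion once the simplex of weights is replaced by an explicit convex set. No nonlinear fusion does better. Second, if the state has dimension at least two, there is no other case. Whenever inflation is optimal for all known components and all weighted traces, the model is a tree model. This converse assumes no symmetry and no parametric form for the admissible set. It rests on the correlated known component introduced in \cite{cros}, which can force the optimal fusion to use almost any prescribed gain.

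Section~\ref{sec:background} fixes the setting. Section~\ref{sec:psci} presents the tree models and their fusion rule. Section~\ref{sec:opt} states and proves the main result, and Section~\ref{sec:app} applies it to the classical models and to filtering. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss its scope and conclude. The lemmas are proved in the appendices.

\bigbreak
\noindent\textbf{Notation.}
The Loewner order is written $\preceq$, and $M[u]=u^\T Mu$ is the quadratic form of a symmetric matrix $M$. Stacked vectors and matrices have blocks $k_i$ and $W_{ij}$, indexed by the estimators. The nonnegative orthant is $\R_+^N$, the vector of ones is $\mathbf 1$, and inequalities between vectors are entrywise. The group of $2\times2$ orthogonal matrices is $O(2)$, and $e=(1,0)^\T$.

\section{Background}\label{sec:background}

\subsection{Split errors}

An unknown state $x\in\R^d$ is observed through $N\ge2$ estimators $\hat x_i=H_ix+\tilde x_i\in\R^{n_i}$ with zero-mean errors. They are stacked as $\hat x=Hx+\tilde x\in\R^n$. Throughout, $H$ is fixed and has full column rank. In \cite{cros}, $H_i=I_d$ for all $i$.

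The error is the sum of two uncorrelated components. The first has covariance $P_0+W$, where $P_0=\diag(P_1,\dots,P_N)$ is known and $W$ gathers the unknown cross-covariances. The second has a known covariance $Q$, which need not be block diagonal.

\begin{definition}[Correlation model]
A \emph{correlation model} is a pair $(P_0,\cW)$, where $\cW$ is a nonempty compact convex set of symmetric matrices $W$ with zero diagonal blocks and $P_0+W\succeq0$. A \emph{known component} is any $Q\succeq0$ such that $\Sigma=P_0+Q\succ0$. The set of admissible covariances is then $\cA=\Sigma+\cW$.
\end{definition}

The \emph{worst-case function} of the model is
\begin{equation}
w(k)=w(k_1,\dots,k_N)=\max_{W\in\cW}W[k].
\end{equation}
It is continuous and homogeneous of degree two, and it vanishes when $k$ has only one nonzero block. The largest admissible variance of $k^\T\tilde x$ is $\Sigma[k]+w(k)$.

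\subsection{Conservative fusion}

\begin{definition}[Conservative fusion]\label{def:cons}
A measurable map $f:\R^n\to\R^d$ and a matrix $B$ form a \emph{conservative fusion} if
\[
\mathrm E\big[(f(Hx+\tilde x)-x)(f(Hx+\tilde x)-x)^\T\big]\preceq B
\]
for every $x\in\R^d$ and every zero-mean $\tilde x$ whose covariance lies in $\cA$. The fusion is \emph{linear} if $f(\hat x)=K\hat x$ with $KH=I$.
\end{definition}

A linear fusion $(K,B)$ is conservative if and only if
\begin{equation}\label{eq:lincons}
\Sigma[K^\T u]+w(K^\T u)\le B[u]\qquad\text{for all }u\in\R^d.
\end{equation}
Linear fusions therefore depend on $\cW$ only through $w$. A cost $J$ is called increasing if $J(B)<J(B')$ whenever $B\preceq B'$ and $B\ne B'$.

\begin{prob}[Optimal conservative fusion]\label{prob:main}
Given an increasing cost $J$, minimize $J(B)$ over all conservative fusions $(f,B)$.
\end{prob}

\subsection{Covariance inflation}

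An \emph{inflation} is a block-diagonal matrix $D$ such that $W\preceq D$ for all $W\in\cW$. Looking at the diagonal blocks shows that $D\succeq0$. An inflation defines the conservative linear fusion
\begin{equation}
B_D=\big(H^\T(\Sigma+D)^{-1}H\big)^{-1},\qquad K_D=B_DH^\T(\Sigma+D)^{-1},
\end{equation}
which satisfies $B_D=K_D(\Sigma+D)K_D^\T$. ESCI corresponds to the blocks $D_i=(\omega_i^{-1}-1)P_i$, with positive weights summing to one. It reduces to SCI when $Q$ is block diagonal and to CI when $Q=0$.

\begin{definition}[Trace-optimality]\label{def:traceopt}
Inflation is \emph{trace-optimal} for a correlation model if
\[
\inf_D\tr(XB_D)\le\tr(XB)
\]
for every known component $Q$, every $X\succ0$ and every conservative linear fusion $(K,B)$. The infimum is over all inflations.
\end{definition}

This requirement is weaker than the property proved for ESCI in \cite{cros}. Only weighted traces are considered, the blocks of $D$ are arbitrary matrices, and the infimum need not be attained.

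\section{Pairwise Split Covariance Intersection}\label{sec:psci}

\subsection{Motivating examples}

Suppose that each noise source enters at most two estimators, as a relative measurement between two robots does. The fusion node does not know which pairs are concerned, or how much they share. The first component of $\tilde x_i$ is then a private term plus one piece for each $j\ne i$. All these terms are uncorrelated, except for the pieces $(i,j)$ and $(j,i)$, whose correlation coefficient is at most $\rho_{ij}=\rho_{ji}\in[0,1]$. The covariances $X_{ij}$ of the pieces are unknown, and their sum over $j$ is bounded by a known matrix $C_i$ with $0\preceq C_i\preceq P_i$. This is the \emph{sharing model}. It consists of the $W$ with zero diagonal blocks for which there exist $X_{ij}\succeq0$ such that
\begin{equation}\label{eq:sharing}
\sum_{j\ne i}X_{ij}\preceq C_i,\qquad
\begin{bmatrix}\rho_{ij}X_{ij}&W_{ij}\\W_{ij}^\T&\rho_{ij}X_{ji}\end{bmatrix}\succeq0\quad(i\ne j).
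\end{equation}
If nothing is known beyond the sharing in pairs, then $C_i=P_i$ and $\rho_{ij}=1$.

A second example is the \emph{spectral model} with parameter $\rho\in(0,1]$. It consists of the $W$ with zero diagonal blocks such that
\begin{equation}\label{eq:spectral}
(1-\rho)P_0\preceq P_0+W\preceq(1+\rho)P_0.
\end{equation}
For $N=2$, it is the model of a bounded correlation coefficient \cite{hanebeck,reece,wu}, and for $N=2$ and $\rho=1$ it is the model of \cite{cros}.

Both examples are described by the same function. Given numbers $r_{ij}=r_{ji}\ge0$ for $i\ne j$, and $t\in\R_+^N$, let
\begin{equation}
\cB_r=\{\beta\in\R_+^N:\ \beta_i\beta_j\ge r_{ij}^2\text{ for all }i\ne j\},\qquad
S_r(t)=\inf_{\beta\in\cB_r}\beta^\T t.
\end{equation}
Indices with $t_i=0$ can be deleted when computing $S_r(t)$. Indeed, a feasible vector on the other indices, increased by any $\eps>0$, extends to a point of $\cB_r$ by taking large entries. An index $i$ is \emph{isolated} if $r_{ij}=0$ for all $j$. Isolated indices can also be deleted, by taking $\beta_i=0$.

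\begin{definition}[Pairwise and tree models]\label{def:tree}
A correlation model is \emph{pairwise}, with parameters $0\preceq C_i\preceq P_i$ and $\rho_{ij}=\rho_{ji}\in[0,1]$, if
\begin{equation}\label{eq:pairwise}
w(k)=S_\rho\big(C_1[k_1],\dots,C_N[k_N]\big)\qquad\text{for all }k.
\end{equation}
It is a \emph{tree model} if, in addition, the parameters satisfy the four-point condition
\begin{equation}\label{eq:four}
\rho_{ij}\rho_{lm}\le\max(\rho_{il}\rho_{jm},\,\rho_{im}\rho_{jl})\qquad\text{for all distinct }i,j,l,m.
\end{equation}
\end{definition}

\begin{lem}\label{lem:examples}
The sharing model \eqref{eq:sharing} is a pairwise model with parameters $C_i$ and $\rho_{ij}$. The spectral model \eqref{eq:spectral} is a tree model with $C_i=P_i$ and $\rho_{ij}=\rho$.
\end{lem}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

Condition \eqref{eq:four} is vacuous for $N\le3$. For every $N$, it holds for a uniform bound, for $\rho_{ij}=a_ia_j$, and for $\rho_{ij}=\max(a_i,a_j)$. When all bounds are positive, it says that $\log\rho_{ij}$ is a tree metric up to an additive constant \cite{buneman}, which explains the name.

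\subsection{PSCI fusion rule}

In a pairwise model, $\diag(\beta_iC_i)$ is an inflation for every $\beta\in\cB_\rho$. The change of variables $\omega_i=1/(1+\beta_i)$ maps $\cB_\rho$ onto the set $\Omega_\rho^+$ of positive vectors of
\begin{equation}
\Omega_\rho=\{\omega\in[0,1]^N:\ (1-\omega_i)(1-\omega_j)\ge\rho_{ij}^2\,\omega_i\omega_j\text{ for all }i\ne j\}.
\end{equation}
With $R=\Sigma-\diag(C_1,\dots,C_N)\succeq0$, the inflated covariance becomes
\begin{equation}
B_c(\omega)=R+\diag(C_1/\omega_1,\dots,C_N/\omega_N).
\end{equation}

\begin{lem}\label{lem:weights}
The set $\Omega_\rho$ is compact and convex, and it contains $\frac12\mathbf 1$. The map $A_c(\omega)=B_c(\omega)^{-1}$ extends continuously from $(0,1]^N$ to $[0,1]^N$.
\end{lem}
\begin{proof}See Appendix~\ref{app:weights}.\end{proof}

\begin{definition}[PSCI fusion rule]
For $\omega\in\Omega_\rho$ such that $H^\T A_c(\omega)H\succ0$, the \emph{Pairwise SCI} (PSCI) fusion has the bound and the gain
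\begin{equation}\label{eq:psci}
B_F(\omega)=\big(H^\T A_c(\omega)H\big)^{-1},\qquad K(\omega)=B_F(\omega)H^\T A_c(\omega).
\end{equation}
\end{definition}

PSCI is conservative for $\omega\in\Omega_\rho^+$ because it comes from an inflation. By Lemma~\ref{lem:weights}, $\Omega_\rho^+$ is dense in $\Omega_\rho$, so PSCI is conservative wherever it is defined. Equations \eqref{eq:psci} are those of ESCI \cite{cros}, and only the set of weights differs. If all $\rho_{ij}=1$, the constraint $\sum_i\omega_i=1$ is replaced by $\omega_i+\omega_j\le1$ for all pairs.

\subsection{Particular case of a uniform bound}\label{ssec:uniform}

Let $\rho_{ij}=\rho>0$, and let $\beta_i$ be the smallest entry of some $\beta\in\cB_\rho$. With $a=\min(1,\beta_i/\rho)\in(0,1]$, one has $\beta_i\ge\rho a$ and $\beta_j\ge\rho/a$ for $j\ne i$. Since $A_c$ is nondecreasing in each weight, only the $N$ arcs
\begin{equation}\label{eq:arcs}
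\omega_i=\frac1{1+\rho a},\qquad\omega_j=\frac a{a+\rho}\quad(j\ne i),\qquad a\in[0,1],
\end{equation}
need to be considered. Optimizing PSCI then takes $N$ line searches.

\section{Optimality of covariance inflation}\label{sec:opt}

\subsection{Main result}

\begin{thm}\label{thm:main}
Consider a correlation model for any number $N\ge2$ of estimators.
\begin{enumerate}
\item[(a)] Suppose that it is a tree model. Then, for every known component and every conservative fusion $(f,B)$, linear or not, there is $\omega\in\Omega_\rho$ at which PSCI is defined and $B_F(\omega)\preceq B$.
\item[(b)] Suppose that $d\ge2$. Then inflation is trace-optimal if and only if the model is a tree model.
\end{enumerate}
\end{thm}

Since the PSCI bounds are themselves conservative, part (a) reduces Problem~\ref{prob:main} to the choice of the weights.

\begin{cor}
In a tree model, a conservative fusion $(f,B)$ solves Problem~\ref{prob:main} if and only if $B=B_F(\omega^*)$, where $\omega^*$ minimizes $J(B_F(\omega))$ over the weights at which PSCI is defined.
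\end{cor}

For $N=2$, $C_i=P_i$ and $\rho_{12}=1$, this recovers the theorem of \cite{cros} when $\Sigma\succ0$.

\subsection{Sketch of the proof}

Part (a) follows the plan of \cite{reinhardt,cros}. Every conservative bound contains a minimal volume, and every ellipsoid containing this volume contains a PSCI ellipsoid. Kahan's argument, which handles a single weight, is replaced by a connectedness argument. Under \eqref{eq:four}, the optimality conditions on the weights are linear inequalities of which at most one can fail at a time. This property is the non-intersecting condition known in the theory of exact semidefinite relaxations \cite{argue,arima}.

For the converse, the known component is used to pin the gain. The gain of each estimator can then be rotated separately without changing the best trace that inflation achieves. An argument in the style of John \cite{john} shows that, for every such rotation, the inflated bound must be attained in enough directions. Four choices of gains and rotations then determine $w$.

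\subsection{Minimal volume and tightness}

For a pairwise model, define
\[
v(u)=\inf_{\omega\in\Omega_\rho^+}B_F(\omega)[u].
\]

\begin{lem}[Minimal volume]\label{lem:volume}
In a pairwise model,
\[
v(u)=\sup_{P\in\cA}\ \min_{H^\T k=u}P[k],
\]
and every conservative fusion $(f,B)$ satisfies $B[u]\ge v(u)$ for all $u$.
\end{lem}
\begin{proof}See Appendix~\ref{app:volume}.\end{proof}

Thus $\sqrt v$ is the support function of the minimal volume of \cite{reinhardt,cros}. The four-point condition enters through the cones
\[
\cN(\omega)=\{t\in\R_+^N:\ t^\T(\omega'-\omega)\le0\text{ for all }\omega'\in\Omega_\rho\}.
\]

\begin{lem}\label{lem:normal}
Assume \eqref{eq:four}. Let $\omega\in\Omega_\rho^+$ be such that $\cN(\omega)$ contains a positive vector. Then there are finitely many linear forms $\ell_a$ such that
\[
\cN(\omega)=\{t\in\R_+^N:\ \ell_a(t)\le0\text{ for all }a\},
\]
and at each $t\in\R_+^N$ at most one of the $\ell_a(t)$ is positive.
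\end{lem}
\begin{proof}See Appendix~\ref{app:normal}.\end{proof}

\begin{thm}\label{thm:tight}
In a tree model, let $B$ be symmetric with $B[u]\ge v(u)$ for all $u$. Then there is $\omega\in\Omega_\rho$ at which PSCI is defined and $B_F(\omega)\preceq B$.
\end{thm}

\begin{proof}
Fix $\eps\in(0,1)$ and set $\Phi(\omega)=B_F(\omega)+\eps\big(\sum_i\omega_i^{-1}\big)I$ for $\omega>0$. One has
\[
B_F(\omega)[u]=\min_{H^\T k=u}\Big(R[k]+\sum_iC_i[k_i]/\omega_i\Big),
\]
and the expression in parentheses is jointly convex in $(k,\omega)$. Hence $\omega\mapsto\Phi(\omega)[u]$ is convex. It is also smooth, and
\[
-\frac{\partial\Phi}{\partial\omega_i}=\omega_i^{-2}\big(K_i(\omega)C_iK_i(\omega)^\T+\eps I\big)\succ0.
\]

Consider $L(\omega,X)=\tr\big(X(\Phi(\omega)-B)\big)$ for $\omega\in\Omega_\rho^+$ and $X\succeq0$ of trace one. The function $\max_XL=\lambda_{\max}(\Phi(\omega)-B)$ tends to infinity when a weight tends to zero, so it attains its minimum $\mu$ at some $\omega^\eps\in\Omega_\rho^+$. The upper semicontinuous function $\inf_\omega L$ attains its maximum at some $X^\eps$. By the minimax theorem for continuous convex--concave functions on convex sets, one of which is compact \cite{sion}, the two values agree. So $(\omega^\eps,X^\eps)$ is a saddle point. Let $T_i=-\partial\Phi/\partial\omega_i$ at $\omega^\eps$. Then:
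\begin{itemize}
\item the range $E$ of $X^\eps$ lies in the eigenspace of $\Phi(\omega^\eps)-B$ for the eigenvalue $\mu$;
\item the positive vector $\bar t=(\tr X^\eps T_i)_i$ belongs to $\cN(\omega^\eps)$.
\end{itemize}

Write $t(u)=(T_i[u])_i$. There is a unit vector $u\in E$ such that $t(u)\in\cN(\omega^\eps)$. Otherwise, by Lemma~\ref{lem:normal}, the disjoint open sets $\{u:\ell_a(t(u))>0\}$ would cover the projective space of $E$. This space is connected, so one of them would cover it. But $\bar t$ is a convex combination of vectors $t(u)$ with $u\in E$ of unit length, and so $\ell_a(\bar t)>0$, a contradiction.

For this $u$, the point $\omega^\eps$ satisfies the first-order condition for minimizing the convex function $\Phi(\omega)[u]$. Therefore
\[
\mu=\min_{\omega\in\Omega_\rho^+}\Phi(\omega)[u]-B[u].
\]
Let $\delta=\sqrt\eps$. For any $\omega\in\Omega_\rho^+$, the point $\omega'=(1-\delta)\omega+\frac\delta2\mathbf 1$ lies in $\Omega_\rho^+$. It satisfies $B_c(\omega')\preceq B_c(\omega)/(1-\delta)$ and $1/\omega_i'\le2/\delta$. It follows that
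\[
\mu\le\frac{v(u)}{1-\delta}+2N\delta-B[u]\le\frac{\delta\|B\|}{1-\delta}+2N\delta=:\eta_\eps.
\]
Hence $B_F(\omega^\eps)\preceq B+\eta_\eps I$, that is, $H^\T A_c(\omega^\eps)H\succeq(B+\eta_\eps I)^{-1}$. Moreover $B\succ0$, because $v(u)\ge(H^\T\Sigma^{-1}H)^{-1}[u]$. By Lemma~\ref{lem:weights}, any limit point $\omega\in\Omega_\rho$ of $\omega^\eps$ as $\eps\to0$ satisfies $H^\T A_c(\omega)H\succeq B^{-1}$.
\end{proof}

\subsection{Necessity of the tree structure}

Throughout this subsection, the correlation model is arbitrary, $d\ge2$, and inflation is assumed to be trace-optimal.

A \emph{test} is a matrix $G\in\R^{n\times2}$, with blocks $G_i\in\R^{n_i\times2}$. A \emph{separable majorant} of the test is a family of symmetric $2\times2$ matrices $M_i$ such that
\begin{equation}\label{eq:majorant}
w(G_1u_1,\dots,G_Nu_N)\le\sum_iM_i[u_i]\qquad\text{for all }u_1,\dots,u_N\in\R^2.
\end{equation}
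Necessarily $M_i\succeq0$, and large multiples of the identity are feasible. Hence there is a separable majorant with least $\sum_i\tr M_i$. It is called \emph{minimal}. A \emph{contact point} is a point $(u_1,\dots,u_N)$ at which \eqref{eq:majorant} is an equality.

\begin{lem}[Pinning the gain]\label{lem:pin}
If $w(Gu)\le M[u]$ for all $u\in\R^2$, then $G$ has a separable majorant with $\sum_i\tr M_i\le\tr M$.
\end{lem}
\begin{proof}See Appendix~\ref{app:pin}.\end{proof}

\begin{lem}[Contact points]\label{lem:contact}
Let $(M_i)$ be a minimal majorant of a test $G$.
\begin{enumerate}
\item If $G_i=0$, then $M_i=0$. If $G_i=ye^\T$, then $M_i$ is a multiple of $ee^\T$.
\item For all $O_1,\dots,O_N\in O(2)$, there are finitely many unit vectors $u^a$ and numbers $c_a>0$ such that $\sum_ac_au^a(u^a)^\T=I_2$ and every $(O_1u^a,\dots,O_Nu^a)$ is a contact point. In particular, the $u^a$ span $\R^2$.
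\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:contact}.\end{proof}

For $i\ne j$, define $r_{ij}(y,y')=\max_{W\in\cW}y^\T W_{ij}y'$. If only the blocks $i$ and $j$ of $k$ are nonzero, then $w(k)=2r_{ij}(k_i,k_j)$. The next theorem shows that these two-block functions determine $w$.

\begin{thm}\label{thm:scalar}
Assume that $d\ge2$ and that inflation is trace-optimal. Fix $y_i\in\R^{n_i}$ and write $r_{ij}=r_{ij}(y_i,y_j)$. Then the $r_{ij}$ are nonnegative, they satisfy the four-point condition, and
\begin{equation}\label{eq:section}
w(z_1y_1,\dots,z_Ny_N)=S_r(z_1^2,\dots,z_N^2)\qquad\text{for all }z\in\R^N.
\end{equation}
\end{thm}

\begin{proof}
Let $s(z)$ be the left-hand side of \eqref{eq:section}.

\step{Step 1: signs and concavity}
For $t\in\R_+^N$, take the test $G_i=\sqrt{t_i}\,y_ie^\T$. By Lemma~\ref{lem:contact}, a minimal majorant has the form $M_i=\beta_it_i\,ee^\T$ with $\beta\ge0$, and $s(z)\le\sum_i\beta_iz_i^2$ for all $z$ supported in the support of $t$. Apply the lemma with $O_i=\pm I$. Some $u^a$ has $e^\T u^a\ne0$, so
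\[
s(\pm\sqrt{t_1},\dots,\pm\sqrt{t_N})=\beta^\T t
\]
for every choice of signs. Thus $s(z)=S(z_1^2,\dots,z_N^2)$ for a continuous, positively homogeneous function $S$ on $\R_+^N$. At every $t>0$, $S$ is touched from above by a linear form that dominates it on $\R_+^N$. Hence $S$ is concave.

Sign invariance also gives $r_{ij}(y_i,y_j)=r_{ij}(-y_i,y_j)$, so $r_{ij}\ge0$. On vectors supported in $\{i,j\}$, one has $S(t)=2r_{ij}\sqrt{t_it_j}$. Consequently, a linear form dominates $S$ on all vectors with at most two nonzero entries if and only if its vector of coefficients lies in $\cB_r$.

\step{Step 2: a decomposition}
Keep the same test and choose any angles $\theta_i$. Take $O_i$ with first row $(\cos\theta_i,\sin\theta_i)$, and write $u^a=(\cos\varphi_a,\sin\varphi_a)^\T$. By Lemma~\ref{lem:contact}, the vectors $t^a$ defined by $t_i^a=t_i\cos^2(\varphi_a-\theta_i)$ satisfy $S(t^a)=\beta^\T t^a$, and
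\[
t=\sum_ac_at^a,\qquad S(t)=\sum_ac_aS(t^a).
\]
This has the following consequence.
\begin{itemize}
\item[$(*)$] If a linear form dominates $S$ on the nonnegative vectors supported in the support of $t$, and equals $S$ at $t$, then it equals $S$ at every $t^a$.
\end{itemize}

\step{Step 3: the correlations are pairwise}
Let $t>0$, and let $\beta$ be given by Step~1, so that $\beta\in\cB_r$. The set $Z=\{t'\ge0:S(t')=\beta^\T t'\}$ is a closed pointed convex cone containing $t$. Let $t'$ generate an extreme ray of $Z$, and apply Step~2 to $t'$ with angles that are distinct modulo $\pi$. By $(*)$, the vectors of the decomposition lie in $Z$, so they are multiples of $t'$. Hence $\cos^2(\varphi_a-\theta_i)$ is the same for all $i$ in the support of $t'$. The function $\cos^2$ takes each value at most twice in a period, so $t'$ has at most two nonzero entries.

Therefore $t$ is a sum of vectors of $Z$ with at most two nonzero entries. On each of them, any $\gamma\in\cB_r$ is at least $S$, which equals $\beta$ there. Summing gives $\gamma^\T t\ge\beta^\T t$, so $S_r(t)=\beta^\T t=S(t)$. For general $t\ge0$, continuity of $S$ gives
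\[
S(t)=\lim_{\eps\downarrow0}S_r(t+\eps\mathbf 1)=\inf_{\eps>0}\ \inf_{\gamma\in\cB_r}\gamma^\T(t+\eps\mathbf 1)=S_r(t).
\]

\step{Step 4: the four-point condition}
Suppose, after renumbering, that $p=r_{12}r_{34}$ exceeds both $r_{13}r_{24}$ and $r_{14}r_{23}$. Consider only vectors supported in $\{1,2,3,4\}$. For $\xi,\zeta>0$, let
\[
\beta=(r_{12}\xi,\ r_{12}/\xi,\ r_{34}\zeta,\ r_{34}/\zeta).
\]
The constraints of $\cB_r$ for the pairs $\{1,2\}$ and $\{3,4\}$ are equalities. The other four are strict if
\[
r_{13}^2/p<\xi\zeta<p/r_{24}^2,\qquad r_{14}^2/p<\xi/\zeta<p/r_{23}^2,
\]
where $p/0=\infty$. Both intervals are nonempty, so such a pair $(\xi,\zeta)$ can be fixed. Set $t_i=1/\beta_i$ for $i\le4$. By the arithmetic--geometric mean inequality,
\[
S_r(t)\ge2r_{12}\sqrt{t_1t_2}+2r_{34}\sqrt{t_3t_4}=4=\beta^\T t,
\]
so equality holds. By $(*)$, $\beta^\T t^a=S_r(t^a)$. Small changes of $\xi$ and $\zeta$ keep $\beta$ feasible, so the derivatives of $\beta^\T t^a$ with respect to them vanish. This means that $\beta_1t_1^a=\beta_2t_2^a$ and $\beta_3t_3^a=\beta_4t_4^a$. For the angles $(0,\pi/2,\pi/4,3\pi/4)$, these equations read $\cos2\varphi_a=0$ and $\sin2\varphi_a=0$, which is impossible.
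\end{proof}

It remains to find how $r_{ij}(y,y')$ depends on the directions $y$ and $y'$.

\begin{thm}\label{thm:factor}
Assume that $d\ge2$ and that inflation is trace-optimal. Then there are matrices $0\preceq C_i\preceq P_i$ and numbers $\rho_{ij}=\rho_{ji}\in[0,1]$ such that
\begin{equation}\label{eq:factor}
r_{ij}(y,y')^2=\rho_{ij}^2\,C_i[y]\,C_j[y']\qquad\text{for all }i\ne j\text{ and all }y,y'.
\end{equation}
They can be chosen so that $C_i=0$ exactly when $i$ is isolated for $\rho$.
\end{thm}

\begin{proof}
The function $r_{ij}$ is a maximum of bilinear forms, and it is even in each variable by \eqref{eq:section}. It is therefore a seminorm in each variable. In the tests below, the blocks that are not mentioned are zero and the matrices $O_i$ that are not mentioned are the identity.

\step{Step 1: the seminorms are Euclidean}
Take any $G_i$ and $G_j=y'e^\T$, and let $\nu(u)=r_{ij}(G_iu,y')$. The claim is that $\nu^2$ is a quadratic form. Assume $\nu\ne0$. A pair $(M,m\,ee^\T)$ of positive semidefinite matrices is a separable majorant if and only if $2\nu(u)|z|\le M[u]+mz^2$ for all $u$ and $z$, that is, $\nu(u)^2\le mM[u]$ for all $u$. Take a minimal pair. Replacing $(M,m)$ by $(\lambda M,m/\lambda)$ preserves feasibility, so $\tr M=m>0$.

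If $M$ is singular, the seminorm $\nu$ vanishes on a line and is the absolute value of a linear form. Suppose that $M\succ0$, and let $u_0$ be any unit vector. Since $0<M[u_0]<m$, there is a unit vector $c$ with $m(c^\T u_0)^2=M[u_0]$. Apply Lemma~\ref{lem:contact} with $e^\T O_j=c^\T$. For $u=u^a$ and $z=c^\T u$,
\[
M[u]+mz^2=2\nu(u)|z|\le2\sqrt{mM[u]}\,|z|\le M[u]+mz^2.
\]
Hence $M[u^a]=m(c^\T u^a)^2$ and $\nu(u^a)^2=mM[u^a]$. The form $M-m\,cc^\T$ is nonzero, so it vanishes on at most two lines, and one of them is $\R u_0$. The $u^a$ lie on these lines and span $\R^2$, so one of them is $\pm u_0$. Thus $\nu(u_0)^2=mM[u_0]$, which proves the claim.

As $G_i$ is arbitrary, $r_{ij}(\cdot,y')$ satisfies the parallelogram law, so its square is a quadratic form \cite{jvn}. The same holds for the second variable.

\step{Step 2: $r_{ij}^2$ is a product}
Take any $G_i$ and $G_j$, and a minimal majorant $(M_i,M_j)$. Replacing $(u,u')$ by $(\lambda u,u'/\lambda)$ in \eqref{eq:majorant} and optimizing over $\lambda$ shows that
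\[
\Delta(u,u')=M_i[u]\,M_j[u']-r_{ij}(G_iu,G_ju')^2\ge0.
\]
By the arithmetic--geometric mean inequality, $\Delta$ vanishes at contact points. By Step~1, it is a quadratic form in each variable. For unit vectors $u$ and $u'$ with angles $\varphi$ and $\psi$, it can therefore be written as
\[
\Delta=\delta+g^\T p+h^\T q+p^\T\Gamma q,\qquad p=(\cos2\varphi,\sin2\varphi)^\T,\quad q=(\cos2\psi,\sin2\psi)^\T.
\]
Here $\delta$ is the mean of $\Delta$ over the two angles. By the polar decomposition, there is $U\in O(2)$ such that $\Gamma U$ is symmetric and positive semidefinite. There is also $O_j\in O(2)$ such that $u'=O_ju$ implies $q=Up$: if $U$ acts on angles by $\alpha\mapsto\alpha_0\pm\alpha$, let $O_j$ act by $\varphi\mapsto\alpha_0/2\pm\varphi$. The vectors of Lemma~\ref{lem:contact} satisfy $\sum_ac_a=2$ and $\sum_ac_ap^a=0$. Hence
\[
0=\sum_ac_a\Delta(u^a,O_ju^a)=2\delta+\sum_ac_a(\Gamma U)[p^a]\ge2\delta.
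\]
A continuous nonnegative function with nonpositive mean is zero, so $\Delta=0$.

Taking $G_i=[\,y\ \ \bar y\,]$ and $G_j=[\,y'\ \ \bar y'\,]$ now gives
\[
r_{ij}(y,y')^2\,r_{ij}(\bar y,\bar y')^2=r_{ij}(y,\bar y')^2\,r_{ij}(\bar y,y')^2.
\]
If $r_{ij}$ is not identically zero, fix $(\bar y,\bar y')$ at which it does not vanish. Then $r_{ij}(y,y')^2=C_{ij}[y]\,C_{ji}[y']$ for some nonzero $C_{ij},C_{ji}\succeq0$.

\step{Step 3: one shape for each estimator}
Suppose, after renumbering, that $r_{12}$ and $r_{13}$ are not identically zero and that $C_{12}$ and $C_{13}$ are not proportional. There are two vectors at which the values of these two forms make a nonsingular $2\times2$ matrix. Take them as the columns of $G_1$. Then the matrices $F_j=G_1^\T C_{1j}G_1$, $j=2,3$, are linearly independent. Choose $y_j$ with $C_{j1}[y_j]=1$, and take $G_j=\sqrt\tau\,y_je^\T$ for $j=2,3$, where $\tau>0$.

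Let $M\succeq0$ and $\beta_2,\beta_3\ge0$. The family $(M,\tau\beta_2ee^\T,\tau\beta_3ee^\T)$ is a separable majorant if and only if
\begin{equation}\label{eq:three}
\beta_2M\succeq F_2,\qquad\beta_3M\succeq F_3,\qquad\beta_2\beta_3\ge r_{23}(y_2,y_3)^2.
\end{equation}
Necessity follows by keeping two blocks at a time, and sufficiency follows from \eqref{eq:section}. For small $\tau$, the choice $\beta_j=\tau^{-1/2}$ and $M=\tau^{1/2}(F_2+F_3)$ is feasible, and its total trace tends to zero with $\tau$. For a minimal majorant, it follows that $\tr M\to0$ and $\beta_j\ge\tr F_j/\tr M\to\infty$. Fix $\tau$ and a minimal majorant for which the last inequality of \eqref{eq:three} is strict.

By linear independence, the first two inequalities are not both equalities. Say $\beta_3M\ne F_3$. Then $\beta_3M[u]>F_3[u]$ for all $u$ outside some line $\R u_0$. Apply Lemma~\ref{lem:contact} with $e^\T O_3u_0=0$, and take a vector $u=u^a$ outside this line. Let $z_j=\sqrt\tau\,e^\T O_ju$, so that $z_3\ne0$. By \eqref{eq:section} for the directions $(G_1u,y_2,y_3)$, contact means that $(M[u],\beta_2,\beta_3)$ attains the infimum defining $S_r(1,z_2^2,z_3^2)$. But both constraints involving $\beta_3$ are strict, and lowering $\beta_3$ lowers the value. This is a contradiction.

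\step{Step 4: normalization}
If $r_{ij}$ is identically zero, set $\rho_{ij}=0$. If this holds for all $j$, set $C_i=0$. For every other $i$, Step~3 shows that the matrices $C_{ij}$ are positive multiples of one nonzero $C_i\succeq0$. This gives \eqref{eq:factor} with some $\rho_{ij}\ge0$. Since $P_0+W\succeq0$,
\[
\rho_{ij}^2\,C_i[y]\,C_j[y']\le P_i[y]\,P_j[y'].
\]
For each non-isolated $i$ there is thus a least $\kappa_i\in(0,\infty)$ such that $C_i\preceq\kappa_iP_i$, and $\rho_{ij}^2\kappa_i\kappa_j\le1$. Replace $C_i$ by $C_i/\kappa_i$ and $\rho_{ij}$ by $\rho_{ij}\sqrt{\kappa_i\kappa_j}$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is the combination of Lemma~\ref{lem:volume} and Theorem~\ref{thm:tight}. By Lemma~\ref{lem:weights}, every PSCI bound is a limit of PSCI bounds with positive weights, and these come from inflations. Hence inflation is trace-optimal in a tree model.

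Conversely, assume that $d\ge2$ and that inflation is trace-optimal. Take $C_i$ and $\rho_{ij}$ from Theorem~\ref{thm:factor}. Let $k$ satisfy $C_i[k_i]>0$ for every non-isolated $i$. Set $z_i=\sqrt{C_i[k_i]}$ for these indices, $z_i=1$ for the others, and $y_i=k_i/z_i$. Then $r_{ij}(y_i,y_j)=\rho_{ij}$ for all $i\ne j$. Theorem~\ref{thm:scalar} gives \eqref{eq:four}, shows that $S_\rho$ is continuous, and gives \eqref{eq:pairwise} at $k$, since isolated indices do not affect $S_\rho$. Such vectors $k$ are dense, so \eqref{eq:pairwise} holds everywhere.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The classical models}

For two estimators, Theorem~\ref{thm:main} gives a converse to the theorem of \cite{cros}.

\begin{cor}
Let $N=2$ and $d\ge2$. Inflation is trace-optimal if and only if $w(k)=2\sqrt{C_1[k_1]\,C_2[k_2]}$ for some $0\preceq C_i\preceq P_i$.
\end{cor}
\begin{proof}
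Here $S_\rho(t)=2\rho_{12}\sqrt{t_1t_2}$, and $\rho_{12}\le1$ can be absorbed into the $C_i$.
\end{proof}

This is the worst-case function of the ESCI model in which $P_i-C_i$ has been moved to the known component.

For more estimators, a common assumption is a separate bound on each correlation coefficient. Let $P_i\succ0$ and $\rho_{ij}=\rho_{ji}\in[0,1]$, and let $\cW$ consist of the $W$ with zero diagonal blocks such that
\begin{equation}\label{eq:entrywise}
P_0+W\succeq0,\qquad\|P_i^{-1/2}W_{ij}P_j^{-1/2}\|\le\rho_{ij}\quad(i\ne j).
\end{equation}
Unlike \eqref{eq:sharing}, this allows the same part of an error to be correlated with several estimators. It covers CI and every graph of known zero correlations.

\begin{cor}\label{cor:entrywise}
Let $d\ge2$. Form the graph whose edges are the pairs with $\rho_{ij}>0$, and remove its isolated vertices. Inflation is trace-optimal for \eqref{eq:entrywise} if and only if this graph has at most one edge, or is complete bipartite with $\rho_{ij}=1$ on every edge.
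\end{cor}
\begin{proof}
Write $t_i=P_i[k_i]$. With no edge, $w=0$. With one edge $\{i,j\}$, $w=2\rho_{ij}\sqrt{t_it_j}$. In the bipartite case, the two sides $V_1$ and $V_2$ act as two estimators with arbitrary correlation, and $w=2(\sum_{V_1}t_i)^{1/2}(\sum_{V_2}t_i)^{1/2}$. In each case $w=S_\rho(t)$ and \eqref{eq:four} holds.

Conversely, assume trace-optimality and fix $y_i$ with $P_i[y_i]=1$. Let $\Gamma\succeq0$ be an $N\times N$ matrix with unit diagonal and $|\Gamma_{ij}|\le\rho_{ij}$. Then $W_{ij}=\Gamma_{ij}P_iy_iy_j^\T P_j$ is admissible. Hence $r_{ij}(y_i,y_j)=\rho_{ij}$, and Theorem~\ref{thm:scalar} gives \eqref{eq:four} together with
\begin{equation}\label{eq:gamma}
\sum_{i\ne j}\Gamma_{ij}z_iz_j\le S_\rho(z_1^2,\dots,z_N^2).
\end{equation}
If a vertex $l$ were adjacent to neither end of an edge $\{i,j\}$, any edge $\{l,m\}$ would violate \eqref{eq:four}. So the graph is complete multipartite. If it has two edges or more, every edge therefore meets another one.

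Consider two edges $\{1,2\}$ and $\{1,3\}$, and suppose that $\rho_{12}^2+\rho_{13}^2<2$. For some $\theta>1/\sqrt2$, the entries $\Gamma_{12}=\theta\rho_{12}$ and $\Gamma_{13}=\theta\rho_{13}$, with all other pairs uncorrelated, are admissible. For $z=(1,\eta/\rho_{12},\eta/\rho_{13},0,\dots,0)$, the left-hand side of \eqref{eq:gamma} is $4\theta\eta$. For small $\eta>0$, the choice $\beta_1=\sqrt2\eta$ and $\beta_j=\rho_{1j}^2/\beta_1$, $j=2,3$, is feasible on these three indices. It bounds the right-hand side by $2\sqrt2\eta$, a contradiction. Thus all edges have bound one. Finally, a triangle would give $6\le3$ in \eqref{eq:gamma}, by taking $z_i=\Gamma_{ij}=\beta_i=1$ on its vertices. So the graph is bipartite.
\end{proof}

Within this family, the only optimal cases are therefore fusions of two groups of estimators. Arbitrarily small positive bounds on all pairs of three estimators already destroy optimality.

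\subsection{Filtering with correlated sensors}

Consider the system
\[
x(\tau+1)=Fx(\tau)+q(\tau+1),\qquad z_i(\tau)=L_ix(\tau)+v_i(\tau),\qquad1\le i\le N,
\]
with $F$ invertible and measurements at times $1,\dots,T$. An unbiased estimate of $x(0)$ is available, with a known positive definite error covariance. The process noise is white with a known covariance, and each $v_i$ is white with covariance $V_i\succ0$. The initial error and the process noise are uncorrelated with each other and with the $v_i$. Different sensors may be correlated at all time lags. It is only known that the $N$ stacked vectors $(v_i(1),\dots,v_i(T))$ follow a tree model with $C_i=P_i=I_T\otimes V_i$, for example the spectral model.

\begin{cor}\label{cor:kalman}
In this setting, let $B$ be a conservative bound for any linear unbiased estimator of $x(T)$ that uses all the data. Then there are constant weights $\omega\in\Omega_\rho$ with the following property. The Kalman filter that treats the sensors as uncorrelated, with covariances $V_i/\omega_i$, is conservative and reports at time $T$ a covariance $\preceq B$. Sensors with $\omega_i=0$ are discarded.
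\end{cor}
\begin{proof}
Write $x(\tau)=F^{\tau-T}x(T)-\sum_{s=\tau+1}^TF^{\tau-s}q(s)$. The history of each sensor becomes one estimator of a linear function of $x(T)$. The initial estimate is one more estimator, which is isolated and has $P_i=0$. It gives $H$ full column rank. The initial error and the process noise form the known component, and $\Sigma\succ0$. Theorem~\ref{thm:main}(a) then provides $\omega$. For positive weights, PSCI is the best linear unbiased estimator under the covariances $V_i/\omega_i$, which the Kalman filter computes \cite{duncan}. Zero weights follow by continuity.
\end{proof}

Neither time-varying weights nor a memory of past measurements can therefore improve the final bound. The weights may depend on $T$ and on the cost.

\section{Discussion}\label{sec:disc}

The number two in the earlier optimality theorems can be read as a limit on how many estimators share one source of error. If all that is known is that each source is shared by at most two estimators, inflation is optimal for every $N$. If a source may be shared by three, the triangle argument of Corollary~\ref{cor:entrywise} shows that it is not trace-optimal for $d\ge2$ and $P_i\succ0$. Optimality can also be lost by learning more. With four estimators, knowing that sharing occurs only within $\{1,2\}$ and within $\{3,4\}$ violates \eqref{eq:four}. PSCI remains conservative in that model, but for some known component and weighted trace another linear fusion beats every inflation.

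The choice of the set of weights matters. Take the spectral model with $H_i=I$, $P_i=P\succ0$ and $Q=0$. SCI applies with the split $\rho P+(1-\rho)P$, and its best bound is $(\rho+(1-\rho)/N)P$. The center of the arcs \eqref{eq:arcs} gives $(1+\rho)P/N$, which tends to zero as $N$ grows. The validity of this particular bound is immediate from \eqref{eq:spectral}. Theorem~\ref{thm:main} adds that, for arbitrary $P_i$ and $Q$, the $N$ arcs contain every optimal bound.

Part (b) has three restrictions. The assumption $d\ge2$ cannot be dropped, since CI is optimal for any number of scalar estimators. The statement concerns all known components and all weighted traces, so inflation may still be optimal on particular instances of other models. Finally, it concerns block-diagonal inflation. It does not decide the optimality of rules of another form, such as Inverse CI \cite{noack}. In part (a), the comparison with nonlinear fusions is in the sense of Definition~\ref{def:cons}: the state is arbitrary and the bound does not depend on the data.

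\section{Conclusion}\label{sec:concl}

For known marginal covariances and a state of dimension at least two, block-diagonal inflation is optimal for all known components and weighted traces exactly in the tree models. In these models, the ESCI equations with weights in $\Omega_\rho$ give the optimal conservative fusion of any number of estimators, for every increasing cost.

Two questions remain. The first is to describe all the models in which linear fusions, not necessarily inflations, attain every bound that contains the minimal volume. The second is to find exchange protocols under which the errors in a network keep following a tree model. Corollary~\ref{cor:kalman} covers a station that receives the measurements, and such protocols would extend it to nodes that exchange fused estimates.

\appendix

\section{Proof of Lemma~\ref{lem:examples}}\label{app:examples}

\step{Sharing model}
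The set defined by \eqref{eq:sharing} is compact, convex and invariant under $W\mapsto-W$. Its matrix inequality means that $|y^\T W_{ij}y'|\le\rho_{ij}\sqrt{X_{ij}[y]X_{ji}[y']}$ for all $y,y'$. Let $t_i=C_i[k_i]$. For $\beta\in\cB_\rho$,
\[
W[k]\le\sum_{i<j}\big(\beta_iX_{ij}[k_i]+\beta_jX_{ji}[k_j]\big)\le\beta^\T t.
\]
Thus $w(k)\le S_\rho(t)$. Applying this inequality to $-W$ with $\beta=\mathbf 1$ gives $P_0+W\succeq0$.

For the reverse inequality, delete the indices with $t_i=0$, and then those that are isolated among the rest. If none remains, $S_\rho(t)=0$ and $W=0$ attains it. Otherwise the infimum is attained at some $\beta>0$. In the variables $\log\beta_i$, the constraints are linear. The Karush--Kuhn--Tucker conditions therefore give $\lambda_{ij}=\lambda_{ji}\ge0$, vanishing unless $\beta_i\beta_j=\rho_{ij}^2$, such that $\beta_it_i=\sum_j\lambda_{ij}$. Set
\[
X_{ij}=\frac{\lambda_{ij}}{\beta_it_i}\,C_i,\qquad W_{ij}=\frac{\lambda_{ij}}{t_it_j}\,C_ik_ik_j^\T C_j,
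\]
with zero blocks for the deleted indices. By the Cauchy--Schwarz inequality, $|y^\T C_ik_i|\le\sqrt{C_i[y]\,t_i}$, so \eqref{eq:sharing} holds. Finally, $W[k]=\sum_{i\ne j}\lambda_{ij}=\beta^\T t=S_\rho(t)$.

\step{Spectral model}
The first inequality above, with $\beta=\rho\mathbf 1$ and applied to $\pm W$, shows that the spectral model contains the sharing model with $C_i=P_i$ and $\rho_{ij}=\rho$. Hence $w(k)\ge S_\rho(t)$, where $t_i=P_i[k_i]$.

Conversely, let $W$ satisfy \eqref{eq:spectral}, and fix an index $i$ and $a\in(0,1]$. Write $k=k'+k''$, where $k'$ keeps only the block $i$. Since $W[k']=0$,
\[
aW[k]\le2a\,k'^\T Wk''+|W[k'']|=\max\big(W[ak'+k''],\,-W[ak'-k'']\big)\le\rho\Big(a^2t_i+\sum_{j\ne i}t_j\Big).
\]
So $W[k]\le\rho a\,t_i+(\rho/a)\sum_{j\ne i}t_j$. As noted at the start of Section~\ref{ssec:uniform}, every $\beta\in\cB_\rho$ dominates a vector of coefficients of this form. Hence $w(k)\le S_\rho(t)$. Condition \eqref{eq:four} holds with equality.

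\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

A constraint with $\rho_{ij}=0$ is void. Otherwise it reads $\omega_j\le(1-\omega_i)/(1-c\,\omega_i)$, with $c=1-\rho_{ij}^2\in[0,1)$. The right-hand side has second derivative $-2c(1-c)/(1-c\,\omega_i)^3\le0$, so the constraint defines a convex set. The set $\Omega_\rho$ is closed and bounded, and it contains $\frac12\mathbf 1$ because $\rho_{ij}\le1$.

Write $C_i=L_iL_i^\T$, where $L_i$ has full column rank, with no column if $C_i=0$. Let $L=\diag(L_i)$, $\Lambda=\diag(\omega_iI)$ and $Y=L(I-\Lambda)^{1/2}$. For $\omega\in(0,1]^N$, one has $B_c(\omega)=\Sigma+Y\Lambda^{-1}Y^\T$, and the Woodbury identity gives
\[
A_c(\omega)=\Sigma^{-1}-\Sigma^{-1}Y\big(\Lambda+Y^\T\Sigma^{-1}Y\big)^{-1}Y^\T\Sigma^{-1}.
\]
Since $L^\T\Sigma^{-1}L\succeq\gamma I$ for some $\gamma>0$, the matrix in parentheses dominates $\Lambda+\gamma(I-\Lambda)\succ0$ on all of $[0,1]^N$. The right-hand side is therefore continuous there.

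\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

For $P\in\cA$, the function $v_P(u)=\min_{H^\T k=u}P[k]$ is a nonnegative quadratic form on $\R^d$. The set $\cA$ is compact and convex, and $P[k]$ is linear in $P$ and convex in $k$. By the minimax theorem \cite{sion} and \eqref{eq:pairwise},
\[
\sup_{P\in\cA}v_P(u)=\inf_{H^\T k=u}\big(\Sigma[k]+w(k)\big)=\inf_{\omega\in\Omega_\rho^+}\ \inf_{H^\T k=u}B_c(\omega)[k]=v(u).
\]

Let $(f,B)$ be conservative and $P\in\cA$. Take $\tilde x$ Gaussian with covariance $P$, and average the inequality of Definition~\ref{def:cons} over an independent zero-mean Gaussian state with covariance $sI$. The conditional mean of $u^\T x$ given $\hat x$ is linear, and it has the least mean squared error. Hence
\[
B[u]\ge\inf_k\big(P[k]+s\|H^\T k-u\|^2\big)=\min_{u'}\big(v_P(u')+s\|u'-u\|^2\big).
\]
The right-hand side tends to $v_P(u)$ as $s\to\infty$. Taking the supremum over $P$ gives $B[u]\ge v(u)$.

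\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

Since $\cN(\omega)$ contains a positive vector, no coordinate of $\omega$ can be increased alone within $\Omega_\rho$. An isolated index thus has $\omega_i=1$, and the corresponding entry $t_i\ge0$ is free in $\cN(\omega)$. Let $V$ be the set of the other indices. If $V$ is empty, no linear form is needed. For $i\in V$, positivity of $\omega$ forces $\omega_i<1$, so $\beta_i=1/\omega_i-1$ is positive and finite.

Join $i,j\in V$ by an edge when $\beta_i\beta_j=\rho_{ij}^2$. Every vertex lies on an edge, since otherwise its weight could be increased. Suppose that $\{i,j\}$ is an edge and that a third vertex $l$ is adjacent to neither $i$ nor $j$. Take an edge $\{l,m\}$. The four indices are distinct, and
\[
\rho_{ij}^2\rho_{lm}^2=\beta_i\beta_j\beta_l\beta_m>\max(\rho_{il}^2\rho_{jm}^2,\ \rho_{im}^2\rho_{jl}^2),
\]
contrary to \eqref{eq:four}. Non-adjacency is therefore an equivalence relation, and the graph is complete multipartite. Call its parts $V_a$.

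Near $\omega$, the coordinates in $V$ are subject only to the constraints $\log\beta_i+\log\beta_j\ge\log\rho_{ij}^2$ of the edges. One has $\mathrm d\log\beta_i/\mathrm d\omega_i=-1/(\omega_i(1-\omega_i))$. Decreasing all these coordinates makes every constraint strict at first order, so the Mangasarian--Fromovitz qualification holds. As $\Omega_\rho$ is convex, its normal cone in these coordinates is generated by the opposites of the active gradients. Put $s_i=\omega_i(1-\omega_i)t_i$. Then $t\ge0$ lies in $\cN(\omega)$ if and only if
\begin{equation}\label{eq:degree}
s_i=\sum_j\lambda_{ij}\quad(i\in V)\qquad\text{for some }\lambda_{ij}=\lambda_{ji}\ge0\text{ supported on the edges.}
\end{equation}

Define $\ell_a(t)=\sum_{i\in V_a}s_i-\frac12\sum_{i\in V}s_i$. No edge lies inside a part, so \eqref{eq:degree} implies $\ell_a(t)\le0$ for all $a$. Conversely, assume these inequalities and $s\ne0$, the case $s=0$ being trivial. Divide a circle of length $\sum_is_i$ into half-open arcs of lengths $s_i$, placing the arcs of each part next to each other. Each part occupies at most a half-open semicircle, so it contains no two antipodal points. Let $\lambda_{ij}$ be the length of the set of points of arc $i$ whose antipode lies in arc $j$. This gives \eqref{eq:degree}.

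Finally, $\ell_a(t)+\ell_b(t)\le0$ for $a\ne b$ and $t\ge0$, so at most one of the forms is positive at $t$.

\section{Proof of Lemma~\ref{lem:pin}}\label{app:pin}

Since $d\ge2$, the test can be padded with zero columns. Set $G_\delta=[\,G\ \ 0\,]+\delta H\in\R^{n\times d}$. For all small $\delta>0$, the matrix $Z=H^\T G_\delta$ is invertible. By continuity and homogeneity of $w$, there are $\eta_\delta\to0$ such that $M_\delta=\diag(M,0)+\eta_\delta I$ satisfies $w(G_\delta u)\le M_\delta[u]$ on $\R^d$.

Fix $\delta$ and let $K=(G_\delta Z^{-1})^\T$, so that $KH=I$. For $\lambda>0$, take the known component
\[
Q=I+\lambda(I-HK)(I-HK)^\T,
\]
and write $\Sigma_0=P_0+I$. Since $K(I-HK)=0$, condition \eqref{eq:lincons} shows that
\[
B=K\Sigma_0K^\T+(Z^{-1})^\T M_\delta Z^{-1}
\]
is a conservative bound for $K$, whatever the value of $\lambda$.

Apply Definition~\ref{def:traceopt} with $X=ZZ^\T$. There is an inflation $D_\lambda$ with $\tr(XB_{D_\lambda})\le\tr(XB)+1/\lambda$. Let $K_\lambda$ be its gain and $Y_\lambda=K_\lambda^\T Z$. Since $K_\lambda(I-HK)=K_\lambda-K$, this inequality reads
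\[
\tr\big(Y_\lambda^\T(\Sigma_0+D_\lambda)Y_\lambda\big)+\lambda\|Y_\lambda-G_\delta\|_{\mathrm F}^2\le\tr(G_\delta^\T\Sigma_0G_\delta)+\tr M_\delta+1/\lambda,
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The first term is nonnegative, so $Y_\lambda\to G_\delta$ as $\lambda\to\infty$. Consequently,
\[
\limsup_{\lambda\to\infty}\ \sum_i\tr\big(Y_{\lambda,i}^\T D_{\lambda,i}Y_{\lambda,i}\big)\le\tr M_\delta.
\]
Because $D_\lambda$ is an inflation, the leading $2\times2$ blocks of the positive semidefinite matrices $Y_{\lambda,i}^\T D_{\lambda,i}Y_{\lambda,i}$ form a separable majorant of the test made of the first two columns of $Y_\lambda$. These blocks are bounded, and \eqref{eq:majorant} is preserved when the test and the majorant both converge. Passing to subsequences as $\lambda\to\infty$, and then as $\delta\to0$, gives a separable majorant of $G$ with total trace at most $\tr M$.

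\section{Proof of Lemma~\ref{lem:contact}}\label{app:contact}

If $G_i=0$, then $M_i$ can be replaced by zero. If $G_i=ye^\T$, it can be replaced by $m\,ee^\T$, where $m=\inf\{M_i[u]:e^\T u=1\}$. In both cases \eqref{eq:majorant} still holds and the new matrix is $\preceq M_i$. By minimality, the two matrices are equal.

For the second statement, $(O_i^\T M_iO_i)$ is a minimal majorant of the test with blocks $G_iO_i$, since these changes of variables preserve the traces. It is thus enough to treat the case $O_i=I$. The matrix $M=\sum_iM_i$ satisfies $w(Gu)\le M[u]$ on $\R^2$. By Lemma~\ref{lem:pin}, no matrix of smaller trace does.

Let $\mathcal U$ be the compact set of unit vectors with $w(Gu)=M[u]$. The convex cone generated by the matrices $uu^\T$, $u\in\mathcal U$, is closed, because they form a compact set of matrices of trace one. Suppose that it does not contain $I_2$. By separation, there is a symmetric $Y$ with $\tr Y<0$ and $Y[u]\ge0$ on $\mathcal U$. After adding a small multiple of the identity, one may assume that $Y[u]>0$ on $\mathcal U$. Then $Y[u]>0$ on an open neighborhood of $\mathcal U$ in the unit circle, and outside this neighborhood $M[u]-w(Gu)$ is bounded below by a positive constant. Hence $w(Gu)\le(M+\delta Y)[u]$ for all $u$ when $\delta>0$ is small. This contradicts the minimality of $\tr M$. So $I_2$ lies in the cone, which is the statement.

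\end{document}
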